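# Two-Part Codes Using Local Exponential Families for Singular Models: Watanabe's Bound for Every Data String

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two-part codes are analyzed for parametric families that may be non-identifiable and have degenerate Fisher information. For real analytic families satisfying an envelope condition, we convert an arbitrary code into a two-part code. Its regret, against every parameter and on every data string, is at most the expected redundancy of the original code at that parameter plus a constant depending only on the family. In particular, Watanabe's formula $\lambda\log n-(\kappa-1)\log\log n$ holds as a bound for individual sequences. When the original code is a Bayes mixture with a smooth prior, the smallest constant achievable by any code tends to $d/2$, where $d$ is the generic rank of the Fisher information. For $r$ times differentiable families with $K$ parameters, the constant is replaced by $(K/r)\log n+O(1)$, and the coefficient $K/r$ is sharp. The codewords lie outside the family. We show that this is necessary: for a two-component mixture, every prior within the family loses a multiple of $\log n$.

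## I. Introduction

Universal coding for singular parametric families is studied. Let $\mathcal M=\{p_\theta:\theta\in\Theta\subset\mathbb R^K\}$ be a family of densities, and write $p(x^n)=\prod_t p(x_t)$. A code $m$, that is, a sub-probability density for strings of length $n$, can be compared with $p_\theta$ in two ways:
$$
\mathrm{RED}(m,\theta)=\mathrm E_\theta\log\frac{p_\theta(X^n)}{m(X^n)},\qquad
\mathrm{REG}(m,\theta)=\sup_{x^n}\log\frac{p_\theta(x^n)}{m(x^n)} .
$$
The redundancy RED presumes that $p_\theta$ generated the data. The regret REG presumes nothing, which is why the minimum description length (MDL) principle is concerned with it [9]. Clearly $\mathrm{RED}\le\mathrm{REG}$.

For regular families with Fisher information $J(\theta)$, the two are close. The minimax redundancy is
$$
\frac K2\log\frac n{2\pi e}+\log\int_\Theta|J(\theta)|^{1/2}d\theta+o(1)
$$
by Clarke and Barron [4], and the minimax regret is larger by $K/2$ [13]. Takeuchi and Barron [14] attain the latter value with Bayes mixtures. Miyamoto, Barron and Takeuchi [11] come within an explicit constant of it with two-part codes. Both works enlarge $\mathcal M$ by a fiber bundle of local exponential families, which compresses the strings whose empirical Fisher information is atypical. Both require $J(\theta)$ to be positive definite.

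This requirement fails for mixtures with unknown components, latent class models and neural networks. For analytic singular families, Watanabe [17] showed under integrability conditions that the Bayes mixture $m_w(x^n)=\int p_\theta(x^n)w(d\theta)$ satisfies
$$
\mathrm{RED}(m_w,\theta)=\lambda(\theta)\log n-(\kappa(\theta)-1)\log\log n+O(1). \tag{1}
$$
The learning coefficient $\lambda(\theta)$ can be far smaller than $K/2$, and $\kappa(\theta)$ is its multiplicity. Urdshals et al. [15] obtained the same expression, in probability, for a two-part code on a finite alphabet with probabilities bounded below. These results concern data drawn from $p_\theta$. On other strings the Bayes mixture can have a larger coefficient of $\log n$. It is therefore natural to ask whether the saving due to singularities is available for individual sequences.

We show that it is, as a consequence of a more general fact. For analytic families with an envelope condition, and for *every* code $m$, there is a two-part code $p_{\rm tp}$ such that
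$$
\mathrm{REG}(p_{\rm tp},\theta)\le \mathrm{RED}(m,\theta)+C\qquad\text{for all }\theta\in\Theta. \tag{2}
$$
The constant does not depend on $n$, $m$ or $\theta$ (Theorem 3). Thus the functions of $\theta$ that can bound a regret are, up to $C$, the same as those that can bound a redundancy. Taking $m=m_w$ gives (1) as an upper bound for every string. Through the theory of Barron and Cover [2], it also gives a risk bound for the MDL estimator.

Three further results determine how far (2) can be improved.

- For $m=m_w$, the best constant over all codes tends to $d/2$, where $d$ is the generic rank of $J$ (Theorem 4).
- If the family has only $r$ derivatives, the cost is $(K/r)\log n$, with a sharp coefficient (Theorems 3 and 5).
- If the codewords or the prior must stay in $\mathcal M$, then (2) fails by a multiple of $\log n$ (Theorem 6). So the enlargement introduced in [11], [14] affects the leading term for singular families.

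The construction is easiest to see for the normal location family. Draw an artificial string $y^n$ from $m$, and use the law of its mean $\bar y$ as a prior. Jensen's inequality gives
$$
\log\int m(y^n)p_{\bar y}(x^n)\,dy^n\ \ge\ \mathrm E_\theta\log p_{\bar Y}(x^n)-\mathrm{RED}(m,\theta)=\log p_\theta(x^n)-\frac K2-\mathrm{RED}(m,\theta).
$$
The equality uses the linear structure of that family. In general we replace $p_{\bar y}$ by a fiber of exponential tilts attached to an estimate. Near a singularity, the Hessian tilts of [11] have to be replaced by derivatives of all orders. The main difficulty is to show that these have bounded description cost, uniformly at all points and scales.

The tests in our quantization are due to Le Cam and Birgé [3], [10]. The analytic step is a variant of H. Cartan's division with bounds, in the spirit of Françoise and Yomdin [7]. The treatment of finite smoothness borrows Yomdin's Taylor approximation on small cubes [18]. Gassiat and van Handel [8] bounded local entropies of location mixtures. Mourtada [12] split the minimax regret of Gaussian models into global and local terms, up to constant factors. Feder and Polyanskiy [5] compared well-specified and misspecified minimax redundancy for the normal location family.

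## II. Two-Part Codes and MDL Estimators

Densities and integrals are taken with respect to a $\sigma$-finite measure on $\mathcal X$, and logarithms are natural. The set $\Theta$ is compact and convex with non-empty interior. The map $\theta\mapsto p_\theta(x)$ is continuous for each $x$, and $\mathcal M$ contains more than one distribution. We also write $\mathrm{RED}(m,q)$ and $\mathrm{REG}(m,q)$ for a density $q$. Positive constants $C,c$ may change from line to line, and never depend on $n$, $x^n$ or $m$.

Let $D$ denote Kullback–Leibler divergence, and let $h(p,q)=\|\sqrt p-\sqrt q\|_2\le\sqrt2$. We use the elementary inequalities
$$
h^2(p,q)\le\|p-q\|_1\le2h(p,q),\qquad \int_{\{q<p/2\}}p\le12\,h^2(p,q). \tag{3}
$$
For any measurable $S\subset\Theta$, Jensen's inequality gives the resolvability bound [1]
$$
\mathrm{RED}(m_w,\theta)\le\log\frac1{w(S)}+n\sup_{\theta'\in S}D(p_\theta\|p_{\theta'}). \tag{4}
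$$

A *list* is a finite collection of densities $q_j$ with lengths $L_j$ satisfying $\sum_je^{-L_j}\le1$. For $\alpha\ge1$ it defines the two-part code
$$
p_{\rm tp}(x^n)=\max_j q_j(x^n)e^{-\alpha L_j}.
$$
The MDL estimate $\ddot p$ is a density attaining the maximum. Its loss is measured by the Rényi divergence $\bar d_\gamma(p\|q)=-(1-\gamma)^{-1}\log\int p^\gamma q^{1-\gamma}$.

**Theorem 1** (Barron and Cover [2], in the form of [11, Theorem 1]). *Let $X^n$ be i.i.d. from any density $p^*$. If $\alpha>1$ and $0<\gamma\le1-1/\alpha$, then $\mathrm E\,\bar d_\gamma(p^*\|\ddot p)\le \mathrm{RED}(p_{\rm tp},p^*)/n$.*

*Remark (null sets):* Under each assumption below, $\hat G=\sup_\theta p_\theta$ is finite and integrable. Given a null set, consider the density equal to $\hat G/\int\hat G$ off the set and to a sufficiently large multiple of $\hat G$ on it. With any prescribed positive weight, this single codeword has non-positive regret on all strings meeting the set. The multiple may depend on $n$ and $\alpha$. We may therefore delete null sets from $\mathcal X$.

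## III. Construction of Two-Part Codes for Framed Families

In this section we prove (2) under a geometric condition, which is verified in Section IV.

### A. Fiber Bundle of Local Exponential Families

For a density $p$ and a function $b$, let
$$
\Delta_p(b)=\int\frac{b^2}{p+|b|},
$$
with $0/0=0$. This functional is convex and increasing in $|b|$, and $\Delta_p(tb)\le t^2\Delta_p(b)$ for $t\ge1$. It satisfies
$$
\Delta_p\Big(\sum_{i=1}^lb_i\Big)\le l\sum_{i=1}^l\Delta_p(b_i),\qquad \Delta_p(b)\le\|b\|_1,\qquad \Delta_p(q-p)\le4h^2(p,q). \tag{5}
$$
For $B\ge0$ we also have
$$
\int_{\{B\le p\}}\frac{B^2}p+\int_{\{B>p\}}B\le2\Delta_p(B). \tag{6}
$$

**Definition.** Let $A\ge1$. A family $\mathcal P$ of densities is *$(n,A)$-framed* if the following holds for every $p\in\mathcal P$ and every $\epsilon\in[n^{-1/2},4]$. There are finitely many functions $b_1,b_2,\dots$ and functions $B,\omega\ge0$ with
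$$
|b_k|\le B,\qquad\Delta_p(B)\le A\epsilon^2,\qquad\int\omega\le A/n,
$$
such that every $q\in\mathcal P$ with $h(p,q)\le\epsilon$ has real coefficients $c_k$ satisfying
$$
\Big|q-p-\sum_kc_kb_k\Big|\le\omega\ \text{ on }\mathcal X,\qquad\sum_kk|c_k|\le1. \tag{7}
$$

Each $b_k$ generates a one-dimensional exponential family near $p$. The next lemma uses two members of each such family.

**Lemma 1.** *Let $p$ be a density. Suppose that $|b_k|\le B$ for finitely many functions $b_k$, that $\omega\ge 0$, and that $n\Delta_p(B)\le s$ and $n\int\omega\le s$. There is a list with the following property. Let $f=\sum_kc_kb_k$ with $\sum_kk|c_k|\le1$ and $n\int f\le s$, and let $q$ be any function with $0\le q\le p+\omega+f$. Then for all $x^n$ and $\alpha\ge1$,*
$$
\log q(x^n)\le\max_j\{\log q_j(x^n)-\alpha L_j\}+8s+3\alpha .
$$

*Proof.* Let $\mathcal E=\{B\le p\}$, $\bar p=p+\omega+B1_{\mathcal E^c}$ and $u_k=b_k1_{\mathcal E}/\bar p$. Then $|u_k|\le1$ and
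$$
q\le\bar p\Big(1+\sum_kc_ku_k\Big)\le\bar p\exp\Big(\sum_kc_ku_k\Big). \tag{8}
$$
The list consists of $q_0=\bar p/Z_0$, with length $1$, and $q_{k,\sigma}=\bar p\,e^{\sigma u_k}/Z_{k,\sigma}$ for $\sigma=\pm1$, with length $2k$. Here the $Z$'s are normalizing constants. Kraft's inequality holds because $e^{-1}+2/(e^2-1)<1$.

By (6), $Z_0\le1+3s/n$ and $\int\bar pu_k^2\le2s/n$. Since $e^y\le1+y+y^2$ for $|y|\le1$,
$$
n\log Z_{k,\sigma}\le\sigma n\int_{\mathcal E}b_k+5s .
$$
We may assume $q(x^n)>0$. Average over the list, with weight $|c_k|$ on $(k,\operatorname{sign}c_k)$ and the remaining weight on $q_0$. By (8), the average log-likelihood is at least $\log q(x^n)-n\int_{\mathcal E}f-5s$. Moreover $n\int_{\mathcal E}f\le s+n\int_{\mathcal E^c}B\le3s$. The average length is at most $3$, and a maximum is at least an average. ∎

**Lemma 2.** *Let $\mathcal P$ be $(n,A)$-framed. Each $p\in\mathcal P$ has a list, called the fiber over $p$, such that for all $q\in\mathcal P$, $x^n$ and $\alpha\ge1$,*
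$$
\log q(x^n)\le\max_j\{\log q_j(x^n)-\alpha L_j\}+48\alpha A\big(1+nh^2(p,q)\big).
$$

*Proof.* Let $\epsilon_i=2^in^{-1/2}$ for $i=0,1,\dots$, stopping at the first value that is at least $\sqrt2$. Apply Lemma 1 to the frame at radius $\epsilon_i$ with $s=A4^i$, and add $i+1$ to each length. The union is a list. For a given $q$, use the least $i$ with $h(p,q)\le\epsilon_i$. Then $4^i\le1+4nh^2(p,q)$, and (7) gives $\int f\le\int\omega$. The loss is at most $8A4^i+\alpha(4+i)\le12\alpha A4^i$. ∎

### B. Quantization and Code Lengths

The following proposition replaces quantization by Fisher information. It is proved in Section V.

**Proposition 1.** *Let $\mathcal P$ be $(n,A)$-framed. There are a finite set $\mathcal N\subset\mathcal P$, an estimator $\hat p:\mathcal X^n\to\mathcal N$, and a constant $C$ depending only on $A$, such that for all $q\in\mathcal P$,*
$$
\sum_{p\in\mathcal N}e^{-nh^2(q,p)/16}\le C,\qquad \mathrm E_q\big(1+nh^2(q,\hat p)\big)^2\le C. \tag{9}
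$$

**Theorem 2.** *Let $\mathcal P$ be $(n,A)$-framed. For every code $m$ and every $\alpha\ge1$ there is a two-part code such that*
$$
\mathrm{REG}(p_{\rm tp},q)\le\alpha\big(\mathrm{RED}(m,q)+C\big)\qquad\text{for all }q\in\mathcal P,
$$
*where $C$ depends only on $A$.*

*Proof.* For $p\in\mathcal N$, let $v(p)$ be the mass that $m$ gives to $\{y^n:\hat p(y^n)=p\}$. Describe a point $p$ with $v(p)>0$ using length $\log(1/v(p))$, and then describe a member of its fiber. By Lemma 2, for each such $p$,
$$
\mathrm{REG}(p_{\rm tp},q)\le\alpha\log\frac1{v(p)}+48\alpha A\big(1+nh^2(p,q)\big). \tag{10}
$$
Assume $\mathrm{RED}(m,q)<\infty$, and let $\pi$ be the law of $\hat p$ under $q$. The log-sum inequality gives
$$
\sum_p\pi(p)\log\frac1{v(p)}\le\mathrm{RED}(m,q)+H(\pi),
$$
where $H(\pi)$ is the entropy. By Gibbs' inequality and (9),
$$
H(\pi)\le\frac1{16}\mathrm E_q\,nh^2(q,\hat p)+\log\sum_{p\in\mathcal N}e^{-nh^2(q,p)/16}\le C .
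$$
Averaging (10) over $\pi$ proves the theorem. ∎

## IV. Extension to Singular Families

### A. Regret Bounds for the New Two-Part Codes

We consider three alternative assumptions. None involves identifiability, the rank of $J(\theta)$, or the maximum likelihood estimate.

**Assumption 1.** Each $\theta_0\in\Theta$ is the center of an open polydisc $U\subset\mathbb C^K$ to which $\theta\mapsto p_\theta(x)$ extends holomorphically for every $x$. There are measurable functions $G\ge g>0$, depending on $\theta_0$, such that
$$
|p_z|\le G\ \ (z\in U),\qquad p_\theta\ge g\ \ (\theta\in U\cap\Theta),\qquad\int G^2/g<\infty .
$$

**Assumption 2.** The functions $p_\theta$ span a finite-dimensional linear space.

**Assumption 3.** For an integer $r\ge1$ and every $x$, the map $\theta\mapsto p_\theta(x)$ is $r$ times continuously differentiable on $\Theta$. Its derivatives of orders $0,\dots,r$ are bounded in absolute value by an integrable function $G(x)$.

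**Theorem 3.** *Suppose Assumption 1 or Assumption 2 holds. There is a constant $C$, depending only on $\mathcal M$, with the following property. For every $n$, every $\alpha\ge1$ and every code $m$ on $\mathcal X^n$, there is a two-part code such that*
$$
\log\frac{p_\theta(x^n)}{p_{\rm tp}(x^n)}\le\alpha\big(\mathrm{RED}(m,\theta)+C\big)\qquad\text{for all }\theta\in\Theta,\ x^n\in\mathcal X^n. \tag{11}
$$
*Under Assumption 3, the same holds with $C$ replaced by $(K/r)\log n+C$.*

*Remark:* The bound is uniform in $\theta$. It includes boundary points and parameters that approach a singularity as $n$ grows. If Assumption 3 holds for every $r$, the additive term can be taken to be $o(\log n)$.

**Corollary 1** (Watanabe's bound for every string). *Suppose Assumption 1 holds, $\Theta$ is defined by finitely many analytic inequalities, and $w$ has a positive continuous density. Then each $\theta$ has exponents $\lambda(\theta)$ and $\kappa(\theta)$ with*
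$$
w\{\theta':D(p_\theta\|p_{\theta'})\le t\}\asymp t^{\lambda(\theta)}\big(\log(1/t)\big)^{\kappa(\theta)-1}\qquad(t\to0). \tag{12}
$$
*For each $n\ge3$ and $\alpha\ge1$, a single two-part code satisfies, for all $\theta$ and $x^n$,*
$$
\log\frac{p_\theta(x^n)}{p_{\rm tp}(x^n)}\le\alpha\,\ell_n(\theta),\qquad\ell_n(\theta)=\lambda(\theta)\log n-(\kappa(\theta)-1)\log\log n+C_\theta ,
$$
*where $C_\theta$ does not depend on $n$ or $x^n$. If $\alpha>1$ and $0<\gamma\le1-1/\alpha$, then for every density $p^*$ its MDL estimator satisfies*
$$
\mathrm E\,\bar d_\gamma(p^*\|\ddot p)\le\inf_\theta\Big\{D(p^*\|p_\theta)+\frac{\alpha\ell_n(\theta)}n\Big\}.
$$

The analytic case rests on the following lemma, proved in Section V. It expands a difference of densities with coefficients controlled by the distance between the *distributions*, even when their parameters are far apart.

**Lemma 3.** *Suppose Assumption 1 holds. Let $\theta_0,\theta_0'\in\Theta$ have polydiscs $U,U'$ and envelopes $G,G'$. There are*

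- *a neighborhood $O\subset U\times U'$ of $(\theta_0,\theta_0')$, a constant $C$ and a null set,*
- *finitely many measurable functions $\varphi_i$ with $|\varphi_i|\le1$, and*
- *measurable functions $\psi_1,\psi_2,\dots$ with $|\psi_k|\le G+G'$,*

*such that for every $(\theta,\theta')\in O\cap\Theta^2$ there are numbers $c_k$ with*
$$
p_\theta-p_{\theta'}=\sum_kc_k\psi_k\ \text{ off the null set},\qquad\sum_kk|c_k|\le C\max_i\Big|\int\varphi_i(p_\theta-p_{\theta'})\Big|. \tag{13}
$$

Cover $\Theta^2$ by finitely many such neighborhoods $O_1,\dots,O_l$, and delete their null sets. Let $\Phi(\theta)$ be the vector of all the corresponding integrals $\int\varphi_ip_\theta$. It is real analytic on a connected neighborhood of $\Theta$, and (13) gives
$$
c|\Phi(\theta)-\Phi(\theta')|\le\|p_\theta-p_{\theta'}\|_1\le C|\Phi(\theta)-\Phi(\theta')|. \tag{14}
$$
Moreover, $\Phi(\theta)=\Phi(\theta')$ now implies $p_\theta=p_{\theta'}$ everywhere.

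*Proof of Theorem 3.*

*Part I (Assumption 1):* We show that $\mathcal M$ is $(n,A)$-framed with $A$ independent of $n$. Fix $p=p_{\theta'}$ and $\epsilon$. Call $i$ active if $(\theta,\theta')\in O_i$ for some $\theta\in\Theta$ with $h(p_\theta,p)\le\epsilon$. Let $G_i,g_i$ and $G_i',g_i'$ be the functions of Assumption 1 for the two factors of $O_i$.

For active $i$ we have $\Delta_p(\epsilon G_i')\le\epsilon^2\int G_i'^2/g_i'$. To bound $\Delta_p(\epsilon G_i)$, take $\theta$ as in the definition of activity. Where $p\ge p_\theta/2$, the integrand is at most $2\epsilon^2G_i^2/g_i$. Elsewhere it is at most $\epsilon G_i\le(\epsilon^2G_i^2/g_i+p_\theta)/2$. By (3),
$$
\Delta_p(\epsilon G_i)\le\Big(6+2\int G_i^2/g_i\Big)\epsilon^2 .
$$

Interleave the sequences $(\psi_k)$ of the active neighborhoods. This multiplies indices by at most $l$. Multiply the functions by $C_1\epsilon$, call the result $(b_k)$, and put
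$$
B=C_1\epsilon\sum_{i\text{ active}}(G_i+G_i').
$$
By (5), $\Delta_p(B)\le C\epsilon^2$. If $h(p_\theta,p)\le\epsilon$, the maximum in (13) is at most $2\epsilon$. Hence, for a large enough fixed $C_1$, we have $p_\theta-p=\sum_kc_kb_k$ with $\sum_kk|c_k|\le1$.

Keep the first $n$ terms. The remainder is bounded by $\omega=B/n$, whose integral is at most $C/n$. Thus $\mathcal M$ is framed, and Theorem 2 applies.

*Part II (Assumptions 2 and 3):* Suppose each $q$ in a family $\mathcal P$ has an approximation $Tq$ in a bounded subset of a fixed function space of dimension at most $l$. Suppose also that $|q-Tq|\le\omega_0$, where $\int\omega_0\le a/n$. We claim that $\mathcal P$ is $(n,A)$-framed with $A$ depending only on $l$ and $a$.

Fix $p$ and $\epsilon$, and let $\mathcal D=\{Tq-Tp:q\in\mathcal P,\ h(p,q)\le\epsilon\}$. By (5), $\Delta_p(f)\le(8+4a)\epsilon^2$ for $f\in\mathcal D$. Choose from $\mathcal D$ a basis $f_1,f_2,\dots$ of its span whose absolute determinant is at least half the supremum over all such choices. By Cramer's rule, every element of $\mathcal D$ has coefficients bounded by $2$ in this basis. Take
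$$
b_k=2l^2f_k,\qquad B=\sum_k|b_k|,\qquad\omega=2\omega_0 .
$$
Then (7) holds, and $\Delta_p(B)\le4l^6(8+4a)\epsilon^2$. This proves the claim.

Under Assumption 2, take $Tq=q$. Boundedness follows from continuity on the compact set $\Theta$.

Under Assumption 3, divide $\Theta$ into at most $Cn^{K/r}$ pieces of diameter at most $n^{-1/r}$. On each piece, let $Tp_\theta$ be the Taylor polynomial of degree $r-1$ about a point of the piece. The error is at most $CG/n$, and the dimension $l$ depends only on $K$ and $r$. Apply Theorem 2 to each piece with the same code $m$. Describing the piece adds at most $(K/r)\log n+C$ to each length. ∎

*Proof of Corollary 1.* Fix $\theta$, and let $F(\theta')=|\Phi(\theta')-\Phi(\theta)|^2$. This function is analytic, non-negative, zero at $\theta$ and not identically zero. For such a function on such a domain, the volume of $\{F\le t\}$ is of order $t^\lambda(\log(1/t))^{\kappa-1}$ for a positive rational $\lambda$ and a positive integer $\kappa$ [17, Chapter 7].

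Pinsker's inequality gives $D(p_\theta\|p_{\theta'})\ge cF(\theta')$. Conversely, let $F(\theta_0)=0$ and apply Lemma 3 at $(\theta_0,\theta_0)$. Together with (14), it gives $|p_\theta-p_{\theta'}|\le CF(\theta')^{1/2}G$ almost everywhere, for $\theta'$ near $\theta_0$. Hence
$$
D(p_\theta\|p_{\theta'})\le\int\frac{(p_\theta-p_{\theta'})^2}{p_{\theta'}}\le CF(\theta').
$$
By compactness this holds on a neighborhood of $\{F=0\}$, which proves (12).

The regret bound follows from (11) with $m=m_w$ and from (4) with $S=\{\theta':D(p_\theta\|p_{\theta'})\le1/n\}$. Taking expectations under $p^*$ and applying Theorem 1 gives the risk bound. ∎

### B. The Exact Constant for Bayes Mixtures

For a code $m$ on $\mathcal X^n$, define
$$
\mathrm{GAP}(m)=\inf_{m'}\ \sup_{\theta}\ \{\mathrm{REG}(m',\theta)-\mathrm{RED}(m,\theta)\}.
$$
The infimum is over all codes, and the supremum is over the parameters with finite redundancy. By Theorem 3, GAP is bounded uniformly in $n$ and $m$ under Assumption 1 or 2. For Bayes mixtures we can identify its limit.

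**Theorem 4.** *Suppose Assumption 1 holds and $w$ has a positive Lipschitz density on $\Theta$. Let $d$ be the maximal rank of $J(\theta)$ in the interior of $\Theta$. Then*
$$
\lim_{n\to\infty}\mathrm{GAP}(m_w)=d/2 .
$$
*There are Bayes mixtures $m_n'$ of i.i.d. densities, with priors not confined to $\mathcal M$, such that $\mathrm{REG}(m_n',\theta)\le\mathrm{RED}(m_w,\theta)+d/2+o(1)$ uniformly on $\Theta$.*

The proof is in Appendix A.

### C. Sharpness of the Smoothness Requirement

**Theorem 5.** *For all $K$ and $r$, there are a family satisfying Assumption 3 and codes $m_n$ such that*
$$
\limsup_{n\to\infty}\frac{\mathrm{GAP}(m_n)}{\log n}=\frac Kr .
$$
*For every positive sequence $t_n=o(\log n)$, there are a family satisfying Assumption 3 for all $r$ and codes $m_n$ such that $\limsup_n\mathrm{GAP}(m_n)/t_n=\infty$.*

The proof is in Appendix B.

## V. Proofs of a Proposition and a Lemma

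*Proof of Proposition 1.* Let $\epsilon_0^2=32A/n$. We first show that a ball in $\mathcal P$ of radius $\epsilon\ge\epsilon_0$ is covered by $N$ sets of diameter at most $\epsilon/2$, where $N$ depends only on $A$. This is trivial for $\epsilon>4$. Otherwise take the frame at the center $p$.

The set $\{c:\sum_kk|c_k|\le1\}$ is totally bounded in $\ell^1$. Divide it into $N$ cells of diameter at most $\delta=1/(240A)$. If $q$ and $q'$ have coefficients in the same cell, then $|q-q'|\le\delta B+2\omega$. We use
$$
(\sqrt q-\sqrt{q'})^2\le\min\{|q-q'|,\ (q-q')^2/q\}.
$$
On $\mathcal F=\{B\le p,\ q\ge p/2\}$ this is at most $8\delta^2B^2/p+4\omega$. Off $\mathcal F$ it is at most $\delta B+2\omega$. By (3) and (6), $\int_{\mathcal F^c}B\le14A\epsilon^2$. Therefore
$$
h^2(q,q')\le30\delta A\epsilon^2+4A/n\le\epsilon^2/4 .
$$

Let $\mathcal N$ be a maximal $\epsilon_0$-separated subset of $\mathcal P$. Iterating the covering shows that a ball of radius $2^j\epsilon_0$ contains at most $N^{j+1}$ points of $\mathcal N$. So $\mathcal N$ is finite, and summing over dyadic shells gives the first inequality in (9).

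We use the following result of Le Cam and Birgé [3], [10, Chapter 16]. If $h(p,p')=\rho$, there is a test from $n$ observations that prefers $p'$ with probability at most $2e^{-n\rho^2/8}$ under every density within $\rho/4$ of $p$. The same bound holds with $p$ and $p'$ exchanged.

Run one such test for each pair in $\mathcal N$. Let $\Psi(p)$ be the largest distance from $p$ to a point preferred to it, or zero if there is none. Let $\hat p$ minimize $\Psi$. Given $q$, choose $p_0\in\mathcal N$ within $\epsilon_0$ of $q$. Then
$$
h(\hat p,p_0)\le\max\{\Psi(\hat p),\Psi(p_0)\}=\Psi(p_0).
$$
For $t\ge4\epsilon_0$,
$$
\Pr{}_q\{\Psi(p_0)\ge t\}\le2\sum_{p\in\mathcal N:\,h(p,p_0)\ge t}e^{-nh^2(p,p_0)/8}\le Ce^{-nt^2/16}.
$$
Integration gives the second inequality in (9). ∎

*Proof of Lemma 3.* Let $\zeta\in\mathbb C^{2K}$ be a coordinate centered at $(\theta_0,\theta_0')$. Scale it so that $F_x(\zeta)=p_z(x)-p_{z'}(x)$ is holomorphic and bounded by $G(x)+G'(x)$ on the polydisc of radius $4$. Its Taylor coefficients $F_{x,\beta}$ are real and measurable in $x$. Cauchy's estimate gives
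$$
|F_{x,\beta}|\le4^{-|\beta|}\big(G(x)+G'(x)\big).
$$
Let $\mathcal B$ be the Banach space of real power series $F$ with $2^{|\beta|}F_\beta\to0$, normed by $\|F\|=\max_\beta2^{|\beta|}|F_\beta|$. It is isometric to $c_0$ and contains every $F_x$.

For measurable $\varphi$ with $|\varphi|\le1$, let $F^\varphi=\int\varphi(x)F_x$. Let $I$ be the ideal generated by all the $F^\varphi$ in the ring of convergent real power series. This ring is Noetherian, so finitely many $F^{\varphi_i}$ generate $I$. Put $\Gamma(\zeta)=\max_i|F^{\varphi_i}(\zeta)|$.

By Krull's intersection theorem, $I=\bigcap_j(I+\mathfrak m^j)$, where $\mathfrak m$ is the maximal ideal. Hence membership in $I$ is equivalent to the vanishing of countably many linear forms $\Lambda$, each involving finitely many coefficients. This has two consequences. First, $I\cap\mathcal B$ is closed in $\mathcal B$. Second,
$$
\int\varphi(x)\Lambda(F_x)=\Lambda(F^\varphi)=0\qquad\text{for all }\varphi,
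$$
so $F_x\in I$ for all $x$ outside one null set.

For $j=1,2,\dots$, define
$$
I_j=\{F\in I\cap\mathcal B:\ |F(\zeta)|\le j\,\Gamma(\zeta)\text{ for all real }|\zeta|\le1/j\}.
$$
These sets are closed, convex and symmetric. They cover $I\cap\mathcal B$, because each element of $I$ is a combination of the generators with locally bounded coefficients. By Baire's theorem, some $I_j$ contains a ball of $I\cap\mathcal B$ about zero. Thus
$$
|F(\zeta)|\le C\,\Gamma(\zeta)\|F\|\qquad(F\in I\cap\mathcal B,\ \zeta\text{ real},\ |\zeta|\le1/j).
$$

Fix such a $\zeta$, and extend the functional $F\mapsto F(\zeta)$ from $I\cap\mathcal B$ to $\mathcal B$ by the Hahn–Banach theorem. Since the dual of $c_0$ is $\ell^1$, there are numbers $a_\beta$ with
$$
F(\zeta)=\sum_\beta a_\beta2^{|\beta|}F_\beta\quad(F\in I\cap\mathcal B),\qquad\sum_\beta|a_\beta|\le C\,\Gamma(\zeta).
$$
Apply this to $F_x$, and put $\psi_\beta(x)=4^{|\beta|}F_{x,\beta}$ and $c_\beta=2^{-|\beta|}a_\beta$. When multi-indices are enumerated by increasing degree, the position of $\beta$ is at most $(|\beta|+1)^{2K}\le C2^{|\beta|}$. This proves (13). ∎

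## VI. Application to Mixture Families and Neural Networks

### A. Families Satisfying the Assumptions

The mixture families of [11] have known components, so they satisfy Assumption 2. The weights may range over the whole simplex, and the components may be linearly dependent. Every continuous family on a finite alphabet also satisfies Assumption 2.

Next, let $\phi$ be the standard normal density in any dimension, and let $p_\theta(x)=\sum_ia_i\phi(x-\mu_i)$. The weights range over the whole simplex and the means over a ball. On a bounded complex neighborhood of $\Theta$ we can take
$$
G(x)=C\phi(x)e^{C|x|},\qquad g(x)=c\,\phi(x)e^{-C|x|}. \tag{15}
$$
So Assumption 1 holds, including where weights vanish and means coincide.

For regression, let $x=(u,y)$ and $p_\theta(x)=\phi(y-f_\theta(u))$, where the law of the bounded input $u$ is part of the reference measure. Let $f_\theta$ be a network of any fixed architecture with real analytic activations. By compactness, $f_\theta(u)$ has a bounded holomorphic extension near each parameter, uniformly in $u$. Then (15), with $y$ in place of $x$, verifies Assumption 1. This covers tanh networks, deep linear networks and reduced rank regression.

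Finite normal mixtures with bounded means and unknown covariances, whose eigenvalues lie in a compact subset of $(0,\infty)$, satisfy Assumption 3 for every $r$. For them, Theorem 3 holds with additive term $o(\log n)$.

### B. Necessity of Leaving the Family

Fix $k\ge3$. On $\mathcal X=\{-1,1\}^{k\times4}$ consider the two-component mixture
$$
p_{a,\mu}(x)=2^{-4k}\Big(1-a+a\prod_{i=1}^k\prod_{j=1}^4(1+\mu_ix_{ij})\Big),\qquad a\in[0,\tfrac12],\ \mu\in[-\tfrac12,\tfrac12]^k .
$$
It satisfies Assumptions 1 and 2. Let $w$ be the uniform prior.

**Theorem 6.** *For all large $n$ and every prior $w'$ on this family, possibly depending on $n$, there is a parameter $\theta_0$ with*
$$
\mathrm{RED}(m_w,\theta_0)\le\frac12\log n+k\log\log n+C,\qquad\mathrm{REG}(m_{w'},\theta_0)\ge\frac k4\log n-C .
$$
*The constant does not depend on $w'$. The same holds with $m_{w'}$ replaced by any two-part code whose codewords lie in $\mathcal M$.*

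By Theorem 3, codewords outside $\mathcal M$ give regret at most $(1/2+o(1))\log n$ at all these parameters simultaneously. The ratio $k/2$ of the two coefficients can be arbitrarily large.

*Proof.* Let $\theta_0=(a_0,\mu_0)$ with $a_0=n^{-1/2}\log n$ and $\mu_0\in[\frac14,\frac12]^k$. If $|a-a_0|\le n^{-1/2}$ and $|\mu-\mu_0|\le1/\log n$, then $|p_\theta-p_{\theta_0}|\le Cn^{-1/2}$. The densities are bounded below, so $D(p_{\theta_0}\|p_\theta)\le C/n$. The redundancy bound follows from (4).

Let $P(\mu)=-c|\mu|^2|\mu-\mu_0|^2$. In its expansion, replace each monomial $\prod_i\mu_i^{e_i}$ by $\prod_i\prod_{j\le e_i}x_{ij}$, and call the result $\chi(x)$. Since $P$ has no constant term,
$$
\sum_x\chi(x)p_{a,\mu}(x)=aP(\mu).
$$
Choose $c$ so that $|\chi|\le1/2$ for all $\mu_0$. As $P(\mu_0)=0$, the function $Q=(1+\chi)p_{\theta_0}$ is a probability distribution. Take a string $x^n$ in which each symbol count is within $1$ of $nQ(x)$. The log-likelihood ratios are bounded, and $\log t\le t-1-(\sqrt t-1)^2$. Therefore
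$$
\log\frac{p_{a,\mu}(x^n)}{p_{\theta_0}(x^n)}\le naP(\mu)-\frac n2h^2(p_{a,\mu},p_{\theta_0})+C. \tag{16}
$$

The mean of $\sum_ix_{i1}x_{i2}$ under $p_{a,\mu}$ is $a|\mu|^2$. If $a|\mu|^2\le a_0|\mu_0|^2/2$, then (3) gives $nh^2\ge c\log^2n$. Otherwise $naP(\mu)\le-c\sqrt n|\mu-\mu_0|^2$. Hence
$$
e^{-\mathrm{REG}(m_{w'},\theta_0)}\le Ce^{-c\log^2n}+C\int e^{-c\sqrt n|\mu-\mu_0|^2}w'(d\theta).
$$
The average of the right side over $\mu_0\in[\frac14,\frac12]^k$ is at most $Cn^{-k/4}$. So some $\mu_0$ has the stated regret. Finally, a two-part code with codewords in $\mathcal M$ is bounded above by a mixture over $\mathcal M$. ∎

*Remark:* At the fixed singular point $a_0=0$, use (16) with $P(\mu)=-c|\mu|^2$. Since $\iint e^{-cna|\mu|^2}da\,d\mu=O(1/n)$, we get $\mathrm{REG}(m_w,\theta_0)\ge\log n-C$. By (4), the redundancy there is at most $\frac12\log n+C$. So the ordinary Bayes mixture does not satisfy Corollary 1.

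## VII. Concluding Remarks

For families satisfying Assumption 1 or 2, every guarantee on expected code length yields the same guarantee for all strings, at an additive cost independent of the sample size. The learning coefficient therefore bounds description length whether or not the model is true. Leaving the family through local exponential families is what makes this possible.

The constant under Assumption 1 comes from Baire's theorem and is not effective. For regular families, Theorem 3 therefore does not recover the explicit constant of [11]. Our codes depend on $n$, and we have not addressed their computation. Effective constants for specific networks and an extension to dependent data remain to be studied.

## Appendix A. Proof of Theorem 4

In this appendix, a *mixture* is a non-negative combination of i.i.d. densities, and its *mass* is its integral. We give $\mathcal M$ the Hellinger topology. By (14), it is homeomorphic to $\Phi(\Theta)$.

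*Part I (almost every density is regular):* Call $p\in\mathcal M$ regular if there is an affine map $\tau\mapsto\theta(\tau)$, from an open ball of $\mathbb R^d$ into the interior of $\Theta$, such that $\Phi(\theta(\tau))$ is bi-Lipschitz in $\tau$ and $\{p_{\theta(\tau)}\}$ is an open neighborhood of $p$ in $\mathcal M$. The regular densities form an open set. We show that $p_\theta$ is regular for almost every $\theta$.

By (14), the derivative of $\Phi$ has the same kernel as $J$ at interior points. By analyticity, its rank is at most $d$ everywhere and equals $d$ almost everywhere. Sard's theorem [6, 3.4.3] says that the image of the set where the rank is less than $d$ is null for $d$-dimensional Hausdorff measure.

By the rank theorem, the set where the rank is $d$ is covered by countably many open sets $V_i$ whose images $Y_i=\Phi(V_i)$ are embedded analytic $d$-manifolds. The points of $Y_i\cap Y_j$ near which these manifolds do not coincide form a null set, since locally they lie in the zero set of a non-zero analytic function on $Y_i$. By Fubini's theorem in each $V_i$, almost every interior $\theta$ has $y=\Phi(\theta)$ outside all these null sets.

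For such a $\theta$, cover the compact set $\Theta\cap\Phi^{-1}(y)$ by finitely many $V_i$ that meet it. Near $y$, the set $\Phi(\Theta)$ lies in the union of the corresponding $Y_i$, and these coincide near $y$. A small $d$-dimensional ball through $\theta$, transverse to the kernel, gives the required affine map.

*Part II (a local expansion for individual strings):* Let $\mathcal K$ be a compact set of regular densities. All estimates in this part are uniform in $p\in\mathcal K$.

Cover $\mathcal K$ by finitely many of the affine charts. Center the chart at $p$, normalize its Fisher information at $p$ to the identity, and write $p_v$ for the density with coordinate $v/\sqrt n$. For each $R$ there is an $R_1$ such that, for large $n$, every $q\in\mathcal M$ with $nh^2(p,q)\le R$ equals $p_v$ for some $|v|\le R_1$.

Put $H=G/p$, with $G$ from a finite cover of $\Theta$ as in Assumption 1. For bounded $v$, Taylor's theorem and Cauchy's estimates give
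$$
\frac{p_v}p-1=\frac{v^TS}{\sqrt n}+\frac{v^TWv}{2n}+O(n^{-3/2}H).
$$
Here $|S|,|W|\le CH$, $\mathrm E_pS=0$, $\mathrm E_pW=0$, and $\mathrm E_pSS^T$ is the identity. The variables $H^2$ are uniformly integrable, since $\int G^2/g<\infty$. Choose $\delta_n\to0$ so slowly that $n\Pr_p\{H>\delta_n\sqrt n\}\to0$. Define
$$
\rho_n(x^n)=\#\{t:H(x_t)>\delta_n\sqrt n\}+\sum_f\Big|\frac1n\sum_tf(x_t)-\mathrm E_pf\Big|,
$$
where $f$ ranges over $H^2$ and the entries of $SS^T$ and $W$.

We claim that $p(x^n)\rho_n(x^n)$ is bounded by a mixture of mass $\beta_n\to0$.

- If $f\ge0$ and $s>n\mathrm E_pf$, then $p(x^n)\sum_tf(x_t)\le s\prod_tp(x_t)(1+f(x_t)/s)$. The right side has mass at most $es$.
- If $|f|\le b$ and $\mathrm E_pf=0$, apply $|y|\le e^y+e^{-y}$ to $y=\sum_tf(x_t)/(b\sqrt n)$. This bounds $p(x^n)|\sum_tf(x_t)|$ by a mixture of mass at most $2eb\sqrt n$.

The first bound handles the count in $\rho_n$. For the other terms, split $f$ at $|f|=n^{1/4}$. Use the second bound for the centered bounded part, and the first bound with uniform integrability for the rest. This proves the claim.

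Normalizing gives a mixture $F_p'$ of mass one with $F_p'(x^n)/p(x^n)\ge\rho_n(x^n)/\beta_n$. Fix $T$, and consider strings with $F_p'(x^n)\le Tp(x^n)$. On them $\rho_n=o(1)$, so the count in $\rho_n$ is eventually zero. Expanding $\log(1+u)$ to second order gives, uniformly for bounded $v$,
$$
\log\frac{p_v(x^n)}{p(x^n)}=v^TZ-\frac{|v|^2}2+o(1),\qquad Z=\frac1{\sqrt n}\sum_tS(x_t). \tag{17}
$$

We need one more mixture. Fix $R\ge1$. For $nh^2(p,q)\le R$, the frame at $p$ gives
$$
\frac{q^2}p=p+2(q-p)+\frac{(q-p)^2}p\le p+\sum_kc_k(2b_k)+2\omega+\frac{CG^2}{ng}.
$$
By Lemma 1, there are a mixture $F_p''$ of mass at most one and a constant $C_1$, depending on $R$ and $\mathcal K$, such that for all these $q$ and all strings,
$$
q(x^n)^2\le C_1\,p(x^n)F_p''(x^n). \tag{18}
$$

*Part III (upper bound):* Let $F_p=\sum_je^{-L_j}q_j$ be the mixture over the fiber of Lemma 2. Then
$$
\log\frac{q(x^n)}{F_p(x^n)}\le C_0\big(1+nh^2(p,q)\big). \tag{19}
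$$
Fix $\eta\in(0,1/2)$. Let $\hat p$ be the estimator of Proposition 1 computed from the first $\lceil\eta n\rceil$ symbols of a string $y^n$. Put $\Xi=C_0(1+nh^2(q,\hat p))$. By (9), $\mathrm E_q\Xi^2$ is bounded uniformly in $q$ and $n$. Choose $\Lambda$ and $R\ge1$ so that, for all $q$ and $n$,
$$
\log\Lambda\ge1+\mathrm E_q\Xi,\qquad\mathrm E_q\big[(\Xi+\log(1/\eta))\,1\{nh^2(q,\hat p)>R\}\big]\le\eta. \tag{20}
$$

By Part I, there is a compact set $\mathcal K_0$ of regular densities with $w\{\theta:p_\theta\notin\mathcal K_0\}\le\eta/\Lambda$. Let $\mathcal K_i$ be its closed $i\rho$-neighborhood in $\mathcal M$, with $\rho$ so small that all of $\mathcal K_3$ is regular. Apply Part II to $\mathcal K_3$.

When $\hat p=p\in\mathcal K_3$, let $V_0$ be $\sqrt n$ times the average of $S$ over the remaining symbols of $y^n$. Let $V=V_01\{|V_0|\le R_2\}$, with $R_2$ chosen below. Writing $p=\hat p$, define the mixtures
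$$
M_y=\eta F_p+\Lambda F_p\,1\{p\notin\mathcal K_1\}+\big(p_V+\eta F_p'+\eta F_p''\big)1\{p\in\mathcal K_3\},\qquad m'=\int m_w(y^n)M_y\,dy^n .
$$
The estimator is uniformly consistent, so $m'$ has mass at most $1+4\eta+o(1)$. Jensen's inequality gives, for each fixed $x^n$,
$$
\log\frac{q(x^n)}{m'(x^n)}\le\mathrm{RED}(m_w,q)+\mathrm E_{Y^n\sim q}\log\frac{q(x^n)}{M_Y(x^n)}. \tag{21}
$$

If $q\notin\mathcal K_2$, then $\hat p\notin\mathcal K_1$ with probability $1-o(1)$. By (19) and (20), the last term of (21) is at most $-1+o(1)$.

Now let $q\in\mathcal K_2$. The event $nh^2(q,\hat p)>R$ contributes at most $\eta$. Condition on $\hat p=p$ outside that event. For large $n$ we have $p\in\mathcal K_3$ and $q=p_v$ with $|v|\le R_1$. Put
$$
\Gamma=\frac{(F_p+F_p'+F_p'')(x^n)}{p(x^n)},\qquad T=C_1/\eta^2 .
$$
If $\Gamma\ge T$, then (18) gives $q(x^n)\le\eta\Gamma p(x^n)\le M_Y(x^n)$, and the conditional contribution is non-positive.

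If $\Gamma<T$, then (17) holds. Apply (17) and (19) with a unit vector in the direction of $Z$. This gives $|Z|\le T'$, where $T'$ does not depend on $R_2$. By Lindeberg's theorem and Le Cam's third lemma [16, Chapters 6–7], $V_0-v$ converges under $p_v$ to a centered normal vector with covariance $(1-\eta)^{-1}$ times the identity. The convergence holds along every sequence of $p\in\mathcal K_3$ and $|v|\le R_1$, because $H^2$ is uniformly integrable. So we can fix $R_2$ such that, uniformly,
$$
|\mathrm EV-v|\le\eta/T'+o(1),\qquad\mathrm E|V|^2\le|v|^2+\frac d{1-\eta}+o(1).
$$
By (17),
$$
\mathrm E\log\frac{p_v(x^n)}{p_V(x^n)}=(v-\mathrm EV)^TZ+\frac{\mathrm E|V|^2-|v|^2}2+o(1)\le\frac d{2(1-\eta)}+\eta+o(1).
$$
After normalizing $m'$, we obtain, uniformly in $q\in\mathcal M$,
$$
\mathrm{REG}(m',q)-\mathrm{RED}(m_w,q)\le\frac d{2(1-\eta)}+6\eta+o(1).
$$
Letting $\eta\to0$ sufficiently slowly proves the upper bound. The codeword for the deleted null set is given weight $1/n$.

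*Part IV (lower bound):* Suppose codes $m_n'$ satisfy $\mathrm{REG}(m_n',\theta)\le\mathrm{RED}(m_w,\theta)+s_n$ for all $\theta$. Let $\xi$ be standard normal in $\mathbb R^K$, and let $u=u(\xi)\in\mathbb R^K$ take finitely many values. Let $T(\theta)$ be a smooth $K\times K$ matrix field with compact support in the interior of $\Theta$. Put
$$
\tilde\theta=\theta+\frac{T(\theta)u}{\sqrt n},\qquad a_n(\theta)=s_n+\mathrm E_u\mathrm{RED}(m_w,\tilde\theta)-\mathrm{RED}(m_n',\theta).
$$
For *any* coupling of $\xi$ with $Y^n\sim p_\theta$, the regret bound at $\tilde\theta$ gives
$$
a_n(\theta)\ge\mathrm E\log\frac{p_{\tilde\theta}(Y^n)}{p_\theta(Y^n)}. \tag{22}
$$
The independent coupling shows that $a_n\ge-C$, since $nD(p_\theta\|p_{\tilde\theta})\le C$.

For fixed interior $\theta$, the central limit theorem allows couplings in which $n^{-1/2}\sum_t\nabla\log p_\theta(Y_t)\to J^{1/2}\xi$ in probability. By local asymptotic normality [16, Chapter 7], the logarithm in (22) converges in probability to
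$$
\xi^TJ^{1/2}Tu-\tfrac12|J^{1/2}Tu|^2 .
$$
Its expectation converges too. For each fixed value of $u$, the positive parts are uniformly integrable because the likelihood ratio has mean one. The means converge by dominated convergence, using
$$
0\le p_\theta\log(p_\theta/p_{\tilde\theta})-p_\theta+p_{\tilde\theta}\le\frac{CG^2}{ng}.
$$
Hence the negative parts are uniformly integrable as well, and $u$ has only finitely many values.

Let $\Pi(\theta)$ be the projection onto the range of $J(\theta)$. It has rank $d$ almost everywhere. Fatou's lemma gives
$$
\liminf_n\int a_n\,dw\ge\frac d2-\frac12\int\mathrm E|J^{1/2}Tu-\Pi\xi|^2\,dw .
$$
The last integral can be made arbitrarily small. To do so, let $T$ approximate a truncation of the pseudo-inverse of $J^{1/2}$ in $L^2(w)$, and then let $u$ approximate $\xi$.

For each value of $u$, the map $\theta\mapsto\tilde\theta$ changes $w$ by $O(n^{-1/2})$ in total variation. By (4), $0\le\mathrm{RED}(m_w,\cdot)\le C\log n$. Also, $m_w$ minimizes the $w$-average of the redundancy. Therefore $\int a_n\,dw\le s_n+o(1)$, and $\liminf_ns_n\ge d/2$. ∎

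## Appendix B. Proof of Theorem 5

Let $\Theta=[0,1]^K$. The alphabet consists of $0$ and the disjoint sets
$$
\mathcal X_j=\{(j,i,s):1\le i\le j,\ 1\le s\le2^{jK}\},\qquad j\ge1 .
$$
Divide the cube $[2^{-j},2^{1-j}]^K$ into $2^{j^2K}$ subcubes of side $\delta_j=2^{-j-j^2}$. Index them by $\sigma\in\{1,\dots,2^{jK}\}^j$, and let $\theta_\sigma$ be their centers. Let $\varphi$ be a smooth function supported in $(-\frac12,\frac12)^K$ with $0\le\varphi\le1=\varphi(0)$. Put
$$
a_j=\frac{\delta_j^r}{2^j|\mathcal X_j|}.
$$
On subcube $\sigma$, let $p_\theta$ give mass $a_j\varphi((\theta-\theta_\sigma)/\delta_j)$ to each of the $j$ symbols $(j,i,\sigma_i)$, and the remaining mass to $0$. Outside all subcubes, let $p_\theta(0)=1$.

For a symbol in $\mathcal X_j$, the derivatives of orders at most $r$ are bounded by $Ca_j\delta_j^{-r}$. These bounds sum to $C2^{-j}$ over $\mathcal X_j$. The series defining $p_\theta(0)$ therefore converges with its derivatives, and Assumption 3 holds.

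Let $n=n_j=\lfloor1/(j^2a_j)\rfloor$, so that $\log n=(1+o(1))rj^2\log2$. Let $m_n$ be the i.i.d. code whose marginal is the average of the $p_{\theta_\sigma}$ at stage $j$. For every $\sigma$,
$$
\mathrm{RED}(m_n,\theta_\sigma)=nja_j\log2^{jK}\le K\log2 .
$$
Let $E_\sigma$ be the set of strings containing each symbol $(j,i,\sigma_i)$ exactly once, and zeros otherwise. These sets are disjoint, and
$$
p_{\theta_\sigma}(E_\sigma)=\frac{n!}{(n-j)!}\,a_j^j(1-ja_j)^{n-j}=e^{-O(j\log j)} .
$$
Any code gives mass at most $2^{-j^2K}$ to some $E_\sigma$. Hence
$$
\mathrm{GAP}(m_n)\ge Kj^2\log2-O(j\log j)=(1-o(1))\frac Kr\log n .
$$
Theorem 3 supplies the matching upper bound.

For the second assertion, replace $r$ in the definition of $a_j$ by positive integers $r_j\to\infty$. Then Assumption 3 holds for every order. We have $n_j\ge2^{j^2}$, and the same computation gives $\mathrm{GAP}(m_{n_j})\ge(1-o(1))(K/r_j)\log n_j$. It remains to let $r_j$ grow so slowly that
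$$
r_j\sup_{n\ge2^{j^2}}\frac{t_n}{\log n}\to0 .
$$
∎
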